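# The exact cost of local adaptation in tree-based empirical Bayes thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based thresholding gives each of $n$ normal means a prior that mixes an atom at zero with a known density, the slab, and lets the mixing weight vary over the regions of an unknown tree. We ask how much squared error must be lost against an oracle that knows the weights. For arrays of fixed dimension and trees with $3\le k\le n^{1-\kappa}$ regions, where $\kappa>0$ is fixed, we find this minimax regret asymptotically, including its constant, for Laplace, normal and quasi-Cauchy slabs.

For the Laplace slab used in the TreeThresh method of Evers and Heaton, the regret has order $k\log^{3/2}(n/k)$. The power of the logarithm is 2 for a normal slab whose variance is at least that of the noise. It is 1 for a narrower normal slab and for the quasi-Cauchy slab. The constant depends on the shape of the array and on the parity of $k$. The lower bound holds for every estimator. It is attained by an estimator that does not know $k$, although our existence proof gives no efficient algorithm.

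*Key words and phrases.* Empirical Bayes; Lower bound; Minimax regret; Regression tree; Spike and slab prior; Thresholding.

## 1. Introduction

Suppose that at each of the $n$ sites of a $d$-dimensional array $I$ we observe
$$X_i=\mu_i+\epsilon_i, \tag{1}$$
where the errors are independent standard normal variables and many of the means may vanish. Johnstone and Silverman (2004) describe the sparsity by one mixing weight, which they learn from the data. Evers and Heaton (2009) allow a different weight in each region of a regression tree. Their method, TreeThresh, does well in simulations. They also prove that the estimated weights are uniformly consistent if every region holds many more than $\log n$ sites and the true weight is nearly constant on it.

Consistency does not tell us how much accuracy is lost by having to learn the partition, or how much a better algorithm could recover. We measure the loss by the regret, the excess risk over an oracle that knows the weights, and determine the smallest worst-case regret that any method can have.

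Results on piecewise constant *means* suggest an answer. For a sequence with $k\ge3$ pieces the minimax risk has order $k\log(en/k)$ (Gao et al. 2020), and optimal regression trees have risk $O(k\log n)$ in any fixed dimension (Chatterjee and Goswami 2021). For piecewise constant *weights* this order can be too small. With the Laplace slab chosen by Evers and Heaton and a sequence of three regions, we show that the minimax regret is asymptotic to
$$\sqrt{2/27}\,(\log n)^{3/2}.$$
The hardest example is a patch of about $n^{1/3}$ sites hidden in pure noise. A short patch has more places to hide, while a long patch is sparser, so that the signals lost by overlooking it are larger. This trade-off determines the constant.

Sharp results on empirical Bayes regret have mostly concerned one unknown prior shared by all sites (Jiang and Zhang 2009; Polyanskiy and Wu 2021; Chen and Wu 2026). Chen and Wu bound regret by squared Hellinger distance for all priors with exponential tails, at the price of a squared logarithm and iterated logarithms. Our family is much smaller, and within it we need the exact ratio of regret to Kullback–Leibler divergence. Kou and Walther (2022) study the detection of sparse mixtures confined to blocks, which is the testing counterpart of our examples. To our knowledge, neither the order nor the constant of the minimax regret was known for the model of Evers and Heaton.

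Section 2 compares regret with information at a single site, and section 3 defines the constant contributed by the tree. The theorem is stated in section 4 and evaluated for the usual slabs in section 5. Section 6 concludes. The proofs are in the appendices.

## 2. Thresholding and regret

Let the $\mu_i$ be independent with laws $(1-w_i)\delta_0+w_i\gamma$, where the slab $\gamma$ is a known symmetric density. Write $\phi$ for the standard normal density, $g=\gamma*\phi$ and $f_u=(1-u)\phi+ug$. Under weight $u$ an observation has density $f_u$, and the posterior mean is
$$m_u=\frac{ug}{f_u}\,m_1,\qquad m_1(x)=x+\frac{g'(x)}{g(x)}.$$
The regret of an estimator $\hat\mu$ at $w=(w_i)_{i\in I}$ is
$$\operatorname{Reg}(\hat\mu,w)=\sum_iE_w(\hat\mu_i-\mu_i)^2-\sum_iE_w\{m_{w_i}(X_i)-\mu_i\}^2=\sum_iE_w\{\hat\mu_i-m_{w_i}(X_i)\}^2 .$$

Suppose that weight $v$ is used at a site whose true weight is $w$. The cost of this mistake, and the information available to expose it, are
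$$Q(w,v)=\int(m_w-m_v)^2f_w,\qquad K(w,v)=\int f_w\log\frac{f_w}{f_v}.$$
Since $m_w-m_v=(w-v)m_1g\phi/(f_wf_v)$, Taylor's formula and Tonelli's theorem give
$$Q(w,v)=\int_v^w(w-u)J(u)\,du,\qquad K(w,v)=\int_v^w(w-u)F(u)\,du, \tag{2}$$
where
$$J(u)=2\int\frac{m_1^2g^2\phi^2}{f_u^3},\qquad F(u)=\int\frac{(g-\phi)^2}{f_u}.$$
Thus $\rho(u)=J(u)/F(u)$ is the regret per unit of information near weight $u$. A general relation between mismatched estimation and relative entropy is given by Verdú (2010).

**Definition.** The slab has *type* $(0,A)$ if $A=\sup_{0<u<1}\rho(u)$ is finite. For $0<p\le1$ and $A>0$, it has *type* $(p,A)$ if, for some $b>0$,
$$\log\{uF(u)\}\sim-b\log^p(1/u)\quad\text{and}\quad\rho(u)\sim A\log^p\frac1{u^2F(u)}\qquad(u\to0). \tag{3}$$

The quantity $1/\{u^2F(u)\}$ is roughly the number of observations needed to distinguish $u$ from $2u$. So (3) says that, in a region of $\ell$ sites whose weight is barely estimable, a unit of information is worth about $A\log^p\ell$ in squared error.

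## 3. Tree-based weights

Let $I$ have side lengths $n_1\ge\dots\ge n_d$, with product $n$. A split divides a rectangle into two nonempty rectangles along one coordinate. Let $W_k$ be the set of $w\in[0,1]^I$ that are constant on each region of some partition of $I$ produced by $k-1$ successive splits. The minimax regret is
$$R(I,k)=\inf_{\hat\mu}\sup_{w\in W_k}\operatorname{Reg}(\hat\mu,w).$$

Put
$$N=n/k,\qquad L=\log N,\qquad\theta_*=\max\Big(0,\,1-\frac{\log n_1}{L}\Big),$$
so that $0\le\theta_*\le1-1/d$. For $\theta_*\le t\le1$, with $0^0=1$, define
$$c_1(t)=\max_{\theta_*\le\theta\le t}(t-\theta)\theta^p,\qquad c_2(t)=\max_{\theta_*\le\theta\le t}\{(t-\theta)\theta^p+c_1(\theta)\}.$$
Set $\Psi_t(0)=\Psi_t(1)=0$ and
$$\Psi_t(a)=\begin{cases}\frac a2\,c_1(t),&a\ge2\text{ even},\\[2pt] \frac{a-3}2\,c_1(t)+c_2(t),&a\ge3\text{ odd}.\end{cases} \tag{4}$$
We omit $t$ when $t=1$.

These quantities have a heuristic meaning. A patch of $N^\theta$ sites has $N^{1-\theta}$ positions in a block of $N$ sites. It can therefore carry information $(1-\theta)L$ without being found, as is familiar from multiscale detection (Dümbgen and Spokoiny 2001; Arias-Castro et al. 2005). Each unit of this information costs $A(\theta L)^p$.

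Two splits create such a patch, provided that it crosses the whole block, which forces $\theta\ge\theta_*$. This gives $c_1$. A third split can attach a smaller patch to an edge of the first, which gives $c_2$. The theorem below shows that no deeper nesting, and no combination of splits in different directions, is harder.

## 4. Theoretical properties

**Theorem (Exact minimax regret).** *Fix $d\ge1$, $\kappa\in(0,1)$ and a slab of type $(p,A)$ with $0\le p\le1$. As $n\to\infty$, the following hold uniformly over the shape of the array.*

*i. Uniformly in $3\le k\le n^{1-\kappa}$,*
$$R(I,k)=\{1+o(1)\}\,A\,\Psi(k-1)\,\log^{1+p}(n/k). \tag{5}$$

*ii. One estimator, not depending on $k$, attains (5) simultaneously for all these $k$.*

*iii. $R(I,1)\le R(I,2)=O(\log^pn\cdot\log\log n)$.*

No minimum region size or separation between weights is assumed. Since $\theta_*\le1-1/d$, the factor $\Psi(k-1)$ has order $k$ for $k\ge3$. Part iii shows that the leading cost first appears with the third region.

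The lower bound applies to TreeThresh with any splitting, stopping or pruning rule, and equally to methods that use no tree. By Fatou's lemma it is unchanged if the weights must lie in $(0,1)$. When $p>0$, the weights that produce it tend to zero.

The theorem is proved in appendix A. Counting all partitions would give too large a constant, because it charges for the exact position of every boundary and prices all information at the same rate. We show instead that, given a small pilot sample, it is enough to describe one coordinate inside each region in each direction. We then treat each range of weights separately, at its own rate $\rho$.

## 5. Examples

### 5.1. The usual slabs

Evers and Heaton mention three families of slabs. The theorem covers all of them.

**Proposition.** *The slabs below have the stated types.*

| Slab | $p$ | $A$ | Order of (5) |
|---|---|---|---|
| Quasi-Cauchy | $0$ | $\sup\rho$ | $k\log(n/k)$ |
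| Laplace, $\frac\lambda2e^{-\lambda\lvert x\rvert}$ | $1/2$ | $\lambda\sqrt2$ | $k\log^{3/2}(n/k)$ |
| $N(0,\tau^2)$, $0<\tau<1$ | $0$ | $\sup\rho$ | $k\log(n/k)$ |
| $N(0,1)$ | $1$ | $1/3$ | $k\log^2(n/k)$ |
| $N(0,\tau^2)$, $\tau>1$ | $1$ | $2/(1+\tau^2)$ | $k\log^2(n/k)$ |

### 5.2. Sequences and images

For $p=0$ we have $\Psi(k-1)=\lfloor(k-1)/2\rfloor(1-\theta_*)$. For $p>0$ the maximum defining $c_1$ occurs at $\max\{\theta_*,p/(1+p)\}$. In a sequence $\theta_*=0$, and then
$$c_1=\frac{p^p}{(1+p)^{1+p}},\qquad c_2=\frac{c_1}{(1-c_1)^p}.$$
For the Laplace slab with $\lambda=1/2$, which Evers and Heaton use, the limits of $R(I,k)/\log^{3/2}n$ are as follows, to three decimals.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| Sequence | 0 | 0.272 | 0.347 | 0.544 |
| Square image | 0 | 0.250 | 0.278 | 0.500 |

### 5.3. The posterior median

TreeThresh reports posterior medians, so it is natural to compare it with the posterior median under the true weights. This oracle is weaker, but it is asymptotically no easier to match.

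**Corollary.** *For a Laplace slab, part i of the theorem remains true if regret is defined as excess risk over the posterior median computed with the true weights.*

## 6. Conclusion

We have found the asymptotic worst-case cost of not knowing a tree of mixing weights, for fixed dimension, $3\le k\le n^{1-\kappa}$ and the usual slabs. For the Laplace slab it exceeds the familiar order $k\log(n/k)$ by a factor $\sqrt{\log(n/k)}$, and no change to the tree-growing algorithm can remove this factor.

The matching estimator comes from a minimax theorem. We do not know whether a greedy method as cheap as TreeThresh can attain the bound. Our results also concern a single array, and we have not treated partitions shared between wavelet levels.

## Appendix A. Proof of the theorem

Constants $C$ may depend on $\gamma$, $d$, $\kappa$ and on parameters that are held fixed. Note that $L\asymp\log n$.

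### A.1. Preliminaries

By symmetry, $g(x)/\phi(x)=\int\cosh(x\mu)e^{-\mu^2/2}\gamma(\mu)\,d\mu$. This increases with $|x|$ from some $c_0\in(0,1)$ to infinity. Hence
$$\max(c_0\phi,ug)\le f_u\le\phi+ug,\qquad F(u)\le C/u,\qquad f_w/f_u\le C/u. \tag{6}$$
As $\int(m_1-x)^2g\le1$, we have $\int m_1^2\phi<\infty$. So $F$ and $J$ are positive and continuous on $(0,1]$. We also use the $\chi^2$ bound $K(w,u)\le(w-u)^2F(u)$.

For $\psi\ge0$ put $D_\psi(w,v)=\int_v^w(w-u)\psi(u)\,du$, so that $Q=D_J$ and $K=D_F$. If $w$ is random, $\bar w=E(w\mid\mathcal A)$ and $v$ is $\mathcal A$-measurable, then
$$ED_\psi(w,v)=ED_\psi(w,\bar w)+ED_\psi(\bar w,v). \tag{7}$$
This is the usual identity for Bregman divergences (Banerjee et al. 2005). To check it, note that it holds for each bounded nonnegative kernel $(w-u)_+-(v-u)_+-(w-v)1\{v>u\}$, and integrate against $\psi(u)\,du$.

Put a prior on the array $w$, and let $\bar w_i=E(w_i\mid X_{-i})$, where $X_{-i}$ omits $X_i$. Given $X_{-i}$, the mean $\mu_i$ has mixing weight $\bar w_i$. The Bayes estimator is therefore $m_{\bar w_i}(X_i)$, and
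$$\text{Bayes regret}=\sum_iEQ(w_i,\bar w_i). \tag{8}$$

Suppose that $p>0$. Let $q=1$ if $p<1$ and $q=1+b$ if $p=1$, and write $u_\theta=N^{-\theta/q}$. By (3), $\rho(u)\sim A\{q\log(1/u)\}^p$. Also, as $x\to0$,
$$xF(x),\quad\int_{x/4}^{x/2}F,\quad\int_0^x\log(e/u)F(u)\,du\quad\text{are all}\quad\exp[-\{b+o(1)\}\log^p(1/x)]. \tag{9}$$
Multiplying any of these by $x$ gives $x^{q+o(1)}$.

**Lemma 1.** *Let $p>0$, fix $0<\delta<\theta$, and let $0\le\psi(u)\le\log(e/u)F(u)1\{u\le u_\theta\}$. For large $N$ and all $w,v\in[0,1]$,*
$$D_\psi(w,v)\le N^{\delta-\theta}+L^{-3}K(w,v).$$

*Proof.* We have $D_\psi(w,v)\le\max(w,u_\theta)\int\psi$. Put $x=u_{\theta-\delta/2}$. If $w\le x$, this bound is at most $x^{q+o(1)}\le N^{\delta-\theta}$. If $w>x$ and $v\ge u_\theta$, then $D_\psi(w,v)=0$. If $w>x$ and $v<u_\theta$, then $K(w,v)\ge(w/2)\int_{x/4}^{x/2}F$. By (9), $D_\psi/K\le\exp(-L^p/C)$ in this case. ∎

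For every type, $J(u)\le C\log^p(e/u)F(u)$. Lemma 1 with $N=n$, $\theta=2$ and $\delta=1$ therefore gives
$$Q(w,v)\le C(\log n)^pK(w,v)+C/n, \tag{10}$$
which is immediate when $p=0$.

### A.2. The lower bound

It suffices to argue along sequences on which $\theta_*$ converges. We use a background weight $v$. If $p>0$, take $v=0$ and $A'=A$. If $p=0$, fix $v\in(0,1)$ and put $A'=\rho(v)$, which can be made arbitrarily close to $A$.

**Lemma 2.** *Fix $\theta,x,\delta>0$. Let $\ell=N^{\theta+o(1)}$, and define $w>v$ by $\ell K(w,v)=xL$.*

*(a) For $\ell$ independent observations from $f_w$, the likelihood ratio of $f_w$ to $f_v$ is at most $N^{x+\delta}$ with probability tending to one.*

*(b) Uniformly in $v\le v'\le v+N^{-\delta}(w-v)$,*
$$\ell Q(w,v')\ge\{A'-o(1)\}\,x\theta^pL^{1+p}.$$

*Proof.* If $p=0$, then $w\downarrow v$, and (b) follows from (2) and continuity at $v$.

If $p>0$, then $K(w,0)/w$ lies between $\frac12\int_{w/4}^{w/2}F$ and $\int_0^wF$. So $w=N^{-\theta/q+o(1)}$, and
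$$Q(w,v')\ge\Big\{\inf_{u\le w}\rho(u)\Big\}\Big\{K(w,0)-w\int_0^{wN^{-\delta}}F\Big\}.$$
The first factor is asymptotic to $A(\theta L)^p$. By (9), the second is asymptotic to $K(w,0)$. This proves (b).

For (a), fix $\xi>0$ and put $r=f_w/f_v$ and $H=\{r>N^\xi\}$. If $p=0$, then $H$ is eventually empty. If $p>0$, put $u=2wN^{-\xi}$. On $H$ we have $ug>\phi$, and hence $f_w\le2wg$, $f_u\le2ug$ and $g-\phi\ge g/2$. By (9),
$$\ell\int_Hf_w\le16\,\ell\,w\,uF(u)\to0.$$
So we may replace $\log r$ by $T=1_{H^c}\log r$. We have $E_wT\le K(w,v)$. The inequality $r\log^2r\le C(1+\log^+r)(r\log r-r+1)$, with $C$ absolute, gives $E_wT^2\le C(1+\xi L)K(w,v)$. By Chebyshev's inequality, the failure probability in (a) has upper limit at most $C\xi x/\delta^2$. Let $\xi\downarrow0$. ∎

A *block* is a rectangle of $N^{1+o(1)}$ sites whose slices perpendicular to the first axis each contain $N^{\theta_*+o(1)}$ sites. All slots and cells below are runs of consecutive slices. Exponents are fixed strictly between $\lim\theta_*$ and 1, and $\delta>0$ is small.

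*Two splits.* In a block, place $M=N^{1-\theta+o(1)}$ disjoint slots of $\ell=N^{\theta+o(1)}$ sites. Choose one slot $z$ uniformly. Give it the weight $w$ of Lemma 2 with $x=1-\theta-5\delta$, and give weight $v$ to the rest of the block.

Let $\Lambda_j$ be the likelihood ratio of slot $j$ against the background, and let $\bar\Lambda=M^{-1}\sum_j\Lambda_j$. Since $\bar\Lambda$ is the likelihood ratio of the marginal law of the data, $P(\bar\Lambda\le N^{-\delta})\le N^{-\delta}$. By Lemma 2(a), with probability tending to one,
$$\Lambda_z\le N^{1-\theta-4\delta}. \tag{11}$$
So the posterior probability of the true slot, $\Lambda_z/(M\bar\Lambda)$, is at most $N^{-2\delta}$ with probability tending to one.

By Bayes' formula and (6), omitting $X_i$ multiplies this posterior probability by at most $\{1+g(X_i)/\phi(X_i)\}/c_0$. This factor is bounded in probability, uniformly in $i$ and in the weights. Thus, on a proportion of the sites of the true slot that tends to one in probability, the posterior probability given $X_{-i}$ is at most $N^{-\delta}$. At these sites $v\le\bar w_i\le v+N^{-\delta}(w-v)$.

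Apply (8) and Lemma 2(b), let $\delta\downarrow0$, and optimize over $\theta$, and over $v$ if $p=0$. The block has Bayes regret at least $\{Ac_1-o(1)\}L^{1+p}$.

*Three splits.* When $p=0$ we have $c_2=c_1$, so assume $p>0$. Take $\theta_2<\theta_1$ and $\ell_j=N^{\theta_j+o(1)}$. Let $w^{(1)}<w^{(2)}$ be the weights of Lemma 2 for
$$x_1=1-\theta_1-5\delta,\qquad x_2=\theta_1-\theta_2-2\delta.$$
Each slot now consists of a core of $\ell_1$ sites, followed by a tail of $M_2=\lfloor N^{\theta_1-\theta_2-\delta}\rfloor$ cells of $\ell_2$ sites. There is room for $N^{1-\theta_1+o(1)}$ slots. Choose a slot and one of its cells uniformly. The chosen cell gets weight $w^{(2)}$. The core and the earlier cells of that slot get weight $w^{(1)}$. All other sites get weight zero.

Let $P_1$ be the marginal law of the data in the tail of the chosen slot, and let $P_0$ be their law under pure noise. We claim that $dP_1/dP_0$ is bounded in $P_1$-probability.

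Let $P'$ be the law obtained by resetting the earlier cells to weight zero. By convexity, the Kullback–Leibler divergence of $P_1$ from $P'$ is at most $M_2\ell_2K(w^{(1)},0)\to0$. Their total variation distance therefore vanishes, and we may work under $P'$. There $dP_1/dP'$ has mean one. The ratio $dP'/dP_0$ is an average of $M_2$ likelihood ratios, one for each cell. The chosen cell contributes $o_P(1)$ to this average by Lemma 2(a), and the others together have mean at most one. This proves the claim.

The likelihood ratio of a slot is the product of those of its core and its tail. So (11) holds with $\theta=\theta_1$, and the preceding argument applies. It gives $\bar w_i\le N^{-\delta}w^{(1)}$ on almost all of the chosen core, and $\bar w_i\le N^{-\delta}w^{(2)}$ on almost all of the chosen cell. The Bayes regret is at least
$$\{A-o(1)\}(x_1\theta_1^p+x_2\theta_2^p)L^{1+p}.$$
Letting $\delta\downarrow0$ and optimizing gives $\{Ac_2-o(1)\}L^{1+p}$.

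*Packing the blocks.* Take $B=2^{j_2+\dots+j_d}$ as large as possible subject to $2^{j_l}\le n_l$ and $B\le\max(1,k/L)$. Divide each axis $l\ge2$ into $2^{j_l}$ nearly equal parts. This uses $B-1$ splits and creates $B$ bands. Each has $n_1$ slices of size
$$s\asymp\frac{n}{n_1B}\asymp\max\Big\{1,\frac{n}{n_1\max(1,k/L)}\Big\}=N^{\theta_*+o(1)}.$$
Let $k_0=\lfloor(k-B)/2\rfloor$. Since $n_1B/k\asymp N/s\to\infty$, each band holds $\lceil k_0/B\rceil$ disjoint blocks of size $\asymp N$.

Use independent priors on $k_0$ of these blocks, and weight $v$ elsewhere. Use the three-split prior once if $k-B$ is odd, and the two-split prior in all other blocks. The blocks share their background, so no splits are needed between blocks of one band. The prior is therefore supported on $W_k$.

By independence the Bayes regrets add. As $\Psi(k-1)-\Psi(k-B)\le B-1\le k/L$, this proves the lower bound in (5).

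### A.3. Two tools for the upper bound

Consider a list of levels $\theta_1,\dots,\theta_{a+1}\in[\theta_*,1]$, ranked from highest to lowest with ties broken in any way. For entry $j$, find the nearest higher-ranked entry on each side. If either is missing, put $h_j=0$. Otherwise let $h_j$ be the smaller of their two levels, minus $\theta_j$.

**Lemma 3.** *The function $\Psi$ is superadditive, and $\sum_jh_j\theta_j^p\le\Psi(a)$.*

*Proof.* We first show that
$$c_i(t)-c_i(x)\ge\tfrac12(t-x)x^p\qquad(\theta_*\le x\le t,\ i=1,2). \tag{12}$$
This is clear for $p=0$. For $p>0$, both expressions maximized in $c_1(x)$ and $c_2(x)$ are increasing for $\theta\le px/(1+p)$, so a maximizer is at least this large. Using the same $\theta$ in $c_i(t)$ gains at least $(t-x)x^p(1+1/p)^{-p}$. Since $(1+1/p)^p\le2$, (12) follows.

Adding $(t-x)x^p\le c_1(t)$ to $(t-x)x^p+2c_1(x)\le2c_1(t)$ gives $c_2(t)\le\frac32c_1(t)$. Also $c_2(t)\ge c_1(t)$. By (4), each $\Psi_t$ is therefore superadditive.

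Raise the two end entries to level 1 and rank them first. This decreases no $h_j$. We now prove the following by induction on $a$. If two entries are $a$ positions apart, outrank everything between them, and have smaller level $t$, then the entries between them contribute at most $\Psi_t(a)$.

The case $a=1$ is trivial. Otherwise the highest-ranked entry between them has some level $x$, and divides $a$ into $a'+a''$. By induction the contribution is at most
$$(t-x)x^p+\Psi_x(a')+\Psi_x(a'').$$
For $a=2$ and $a=3$ this is at most $c_1(t)$ and $c_2(t)$, by definition. For $a\ge4$ it is at most $(t-x)x^p+\Psi_x(a)$. Here $\Psi_x(a)$ is a sum of at least two terms $c_i(x)$, so (12) completes the induction. ∎

The second tool converts description length into risk by sequential prediction, as in Yang and Barron (1999). We apply it conditionally on a pilot sample.

Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. Let $S$ contain each site independently with probability $\varepsilon$, independently of $(w,X)$. Order the sites. Given a prior on $w$, define
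$$v_i=E(w_i\mid S,X_S,(X_j)_{j<i}),\qquad i\notin S.$$
For fixed $S$, $v_i$ is a function of $X_{-i}$. So (7) and (8) give
$$\text{Bayes regret}\le\frac1{1-\varepsilon}\,E\sum_{i\notin S}Q(w_i,v_i). \tag{13}$$

A *description* is a discrete function $Y$ of $(w,S,X_S)$, written in a prefix code that may depend on $(S,X_S)$. Its length $|Y|$ is measured in nats.

**Lemma 4.** *Let $0\le\psi\le F$, and let $w^\circ\in[0,1]^I$ be a function of $(Y,S,X_S)$. Then*
$$E\sum_{i\notin S}D_\psi(w_i,v_i)\le E|Y|+E\sum_iD_\psi(w_i,w_i^\circ).$$

*Proof.* Define $v_i'$ like $v_i$, but conditioning also on $Y$. Two uses of (7) bound the left side by
$$E\sum_iD_\psi(w_i,w_i^\circ)+E\sum_{i\notin S}K(v_i',v_i).$$
Since $f_u$ is affine in $u$, the predictive densities of $X_i$ with and without $Y$ are $f_{v_i'}$ and $f_{v_i}$. By the chain rule, the last term is the mutual information between $Y$ and $X_{I\setminus S}$ given $(S,X_S)$. This is at most $E|Y|$. ∎

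### A.4. The upper bound

Take any prior on $W_k$, where $2\le k\le n^{1-\kappa}$. Choose a tree for each $w$ by a fixed rule, and call its regions *leaves*. Put $r=\lceil\log n\rceil$. We construct one description for each $\theta\in[0,1]$.

*Step 1: dividing the tree.* Repeatedly remove a lowest subtree that still contains at least $r$ internal nodes, and let any remaining internal nodes form a last group. This divides the internal nodes into connected groups of at most $2r-1$ nodes. At most $k/r$ of the groups do not contain the root.

Assign each leaf to the group of its parent. The union $\Omega$ of a group's leaves is its *domain*, which consists of at most $2r$ leaves. A domain is the rectangle at the top of its group, minus the top rectangles of the groups below it. Listing these rectangles therefore describes all domains, with length at most $C(k/r)\log n+C\le Ck$. Empty domains are ignored.

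*Step 2: a pilot estimate.* For a domain $\Omega$, let $\mathcal G$ be the set of arrays on $\Omega$ that take values in $\{1/n,2/n,\dots,1\}$ and are constant on the pieces of some partition of $\Omega$ into at most $2r$ rectangles. Then $\log|\mathcal G|\le C\log^2n$. Let $\hat w$ maximize the likelihood of $X_{S\cap\Omega}$ over $\mathcal G$. Use fixed rules to break ties and to choose a partition representing $\hat w$.

We bound its loss by the standard argument for finite classes (cf. Barron and Cover 1991). Condition on $w$, and for $u\in\mathcal G$ put
$$\Lambda(u)=\prod_{i\in S\cap\Omega}\frac{f_{u_i}(X_i)}{f_{w_i}(X_i)},\qquad H(u)=\sum_{i\in\Omega}\Big(1-\int\sqrt{f_{u_i}f_{w_i}}\Big).$$
Averaging over $S$ and $X$ gives $E\sqrt{\Lambda(u)}\le e^{-\varepsilon H(u)}$. Let $w^+\in\mathcal G$ be $w$ rounded upwards, so that $K(w_i,w_i^+)\le C/n$. Since $\Lambda(\hat w)\ge\Lambda(w^+)$,
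$$\varepsilon H(\hat w)\le\log\sum_{u\in\mathcal G}e^{\varepsilon H(u)}\sqrt{\Lambda(u)}-\tfrac12\log\Lambda(w^+).$$
Jensen's inequality gives $EH(\hat w)\le C\log^2n$.

By (6), $f_{w_i}/f_{\hat w_i}\le Cn$. Using $x\log x-x+1\le C(1+\log^+x)(\sqrt x-1)^2$ and summing over domains, we obtain
$$EZ\le Ck\log^3n,\qquad\text{where }Z=\sum_iK(w_i,\hat w_i). \tag{14}$$

*Step 3: marking the large leaves.* Fix a domain $\Omega$ and an axis, and consider the slices perpendicular to that axis. Give a slice mass zero if it misses $\Omega$. Otherwise its mass is the larger of $N^{\theta_*}=\max(1,N/n_1)$ and its number of sites in $\Omega$. Cumulative mass defines a coordinate on $[0,V]$, with $V\le|\Omega|+N$. This coordinate is known from Step 1.

The group's splits along this axis cut $[0,V]$ into at most $2r$ intervals of positive length, which we call *gaps*. Their lengths satisfy $\nu_j\ge N^{\theta_*}$. Rank the gaps by decreasing length, put $\theta_j=\min(1,L^{-1}\log\nu_j)$, and define $h_j$ as in Lemma 3.

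In order of rank, we describe a point inside every gap with $\theta_j\ge\theta$. First give $e_j=\lfloor\log_2\nu_j\rfloor$. The open gap contains a multiple of $2^{e_j-1}$. Specify it by naming a reference point and giving an offset on this lattice.

* If no gap on one side outranks gap $j$, use the end of $[0,V]$ on that side. The offset is at most $Cr$ lattice steps.
* Otherwise let $j'$ be the shorter of the two nearest higher-ranked gaps, and use the point already placed in it. The intervening gaps are no longer than $\nu_j$, so the offset is at most $Cr\nu_{j'}/\nu_j$ steps.

An integer $x$ with $|x|\le n^C$ can be coded in $\log(1+|x|)+C\log\log n$ nats. In both cases, therefore, the point costs at most
$$h_jL+\log(1+V/N)+C\log\log n.$$
There are at most $Ck$ gaps in all, and at most $2dr$ for each domain. Using $\log(1+V/N)\le\log r+(1+V/N)/r$ and $\sum|\Omega|=kN$, the total length over all domains and axes is at most
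$$L\sum_{j:\,\theta_j\ge\theta}h_j+Ck\log\log n. \tag{15}$$

Each described point identifies a slice of positive mass. Call a leaf *marked* if, along every axis, it meets a slice identified for its domain. The faces of a leaf lie on its group's splits or on the boundary of the group's top rectangle. So along each axis a leaf $P$ covers between one and $2r$ whole gaps, of total length at least $|P|$. It follows that all leaves are marked when $\theta=0$, and that in general an unmarked leaf has fewer than $2rN^\theta$ sites.

*Step 4: approximating the marked leaves.* For each domain and axis, call *anchors* the coordinates of the identified slices and of the faces of the pilot rectangles. There are at most $Cr$ of them. Let $\eta=(\log n)^{-3}$.

Consider a marked leaf $P=\prod_l(x_l^-,x_l^+]$, and let $Z_P$ be its contribution to $Z$. Each interval $[x_l^-,x_l^+]$ contains an anchor. Let $t$ be the first, and move $x_l^-$ towards $t$ by rounding $t-x_l^-$ down to the set
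$$\{0\}\cup\{\lceil(1+\eta)^j\rceil:j\ge0\}.$$
This removes at most a fraction $\eta$ of $(x_l^-,t]$. Within $P$, both $w$ and $\hat w$ are constant along this interval when the other coordinates are fixed. The removed sites thus contribute at most $\eta Z_P$ to $Z$. Treat $x_l^+$ likewise, using the last anchor. We obtain a rectangle $P^\circ\subseteq P$, and the pilot loss on $P\setminus P^\circ$ is at most $2d\eta Z_P$.

Next we approximate the true weight $w_P$ of the leaf. Among the domain's pilot values, name the value $u$ that minimizes $K(w_P,u)$, so that $|P|K(w_P,u)\le Z_P$. Move from $u$ towards $w_P$ by the distance $|w_P-u|$ rounded down to $\{0\}\cup\{(1+\eta)^j/n:j\ge0\}$, and call the result $w_P^\circ$. If $|w_P-u|\ge1/n$, convexity gives $K(w_P,w_P^\circ)\le\eta K(w_P,u)$. Otherwise $K(w_P,w_P^\circ)\le C/n$, by (6) and the $\chi^2$ bound.

There are at most $(\log n)^C$ choices for $(P^\circ,w_P^\circ)$. The whole description therefore still has length bounded by (15), with a larger $C$. Define $w^\circ$ to be $w_P^\circ$ on each $P^\circ$, and $\hat w$ elsewhere. By (14),
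$$E\sum_{i\text{ in marked leaves}}K(w_i,w_i^\circ)\le(2d+1)\eta\,EZ+C\le Ck. \tag{16}$$

*Step 5: summing over ranges of weights.* Each of the $k-1$ splits belongs to one group and one axis. By Lemma 3, summing over all gaps,
$$\sum_jh_j\theta_j^p\le\Psi(k-1),\qquad\sum_jh_j\le k-2. \tag{17}$$
The second inequality holds because $h_j\le1$ and end gaps have $h_j=0$.

Suppose that $p>0$. For $s=0,1,\dots,1/\varepsilon$ put
$$\psi_s(u)=F(u)1\{u\le u_{s\varepsilon}\},\qquad\omega_s=\{(s+1)\varepsilon\}^p-(s\varepsilon)^p,$$
and let $\psi_\infty(u)=\log(e/u)F(u)1\{u\le u_{1+\varepsilon}\}$. For fixed $\theta>0$ we have $\sup_{u\ge u_\theta}\rho(u)\le\{A+o(1)\}(\theta L)^p$. Hence
$$J\le\{A+o(1)\}L^p\sum_s\omega_s\psi_s+C\psi_\infty. \tag{18}$$

For $\psi_s$, use the description with $\theta=(s-1)_+\varepsilon$. If $s\le1$, every leaf is marked. If $s\ge2$, Lemma 1 with $\delta=\varepsilon/2$ bounds the expected $D_{\psi_s}$ loss on unmarked leaves by
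$$2rkN^{(s-1)\varepsilon}N^{\varepsilon/2-s\varepsilon}+L^{-3}EZ\le Ck.$$
Lemma 4, (15) and (16) now give
$$E\sum_{i\notin S}D_{\psi_s}(w_i,v_i)\le L\,E\sum_{j:\,\theta_j\ge(s-1)\varepsilon}h_j+Ck\log\log n.$$
For $\psi_\infty$, describe only the domains and take $w^\circ=\hat w$. Lemmas 1 and 4 give the bound $Ck+nN^{-1-\varepsilon/2}+L^{-3}EZ\le Ck$.

When these bounds are inserted in (18), gap $j$ receives total weight
$$\sum_{s:\,(s-1)\varepsilon\le\theta_j}\omega_s\le(\theta_j+2\varepsilon)^p\le\theta_j^p+(2\varepsilon)^p.$$
By (17), with $\varepsilon'=(2\varepsilon)^p$ and uniformly over priors on $W_k$,
$$E\sum_{i\notin S}Q(w_i,v_i)\le\{A+o(1)\}\{\Psi(k-1)+(k-2)\varepsilon'\}L^{1+p}+CkL^p\log\log n. \tag{19}$$
If $p=0$, use $J\le AF$ and the single description with $\theta=0$. This gives (19) with $\varepsilon'=0$.

*Step 6: from Bayes to minimax.* Write $R^*(k)=A\Psi(k-1)\log^{1+p}(n/k)$. Take a prior on pairs $(k,w)$, with $3\le k\le n^{1-\kappa}$ and $w\in W_k$. Define $v_i'$ like $v_i$, but conditioning also on $k$. By (7), (10) and the chain rule used in Lemma 4,
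$$E\sum_{i\notin S}Q(w_i,v_i)\le E\sum_{i\notin S}Q(w_i,v_i')+C(\log n)^pE\log k+C.$$
Here we used that the entropy of $k$ is at most $2E\log k$. The first term is bounded by (19), conditionally on $k$. The others are $o\{ER^*(k)\}$.

Given $\delta>0$, choose $\varepsilon$ small and use (13). For large $n$, every such prior has Bayes regret at most $(1+\delta)ER^*(k)$.

Let $\mathcal D$ be the convex set of estimators with finite risk at $w\equiv1/2$. Their risks are finite polynomials in $w$. The oracle risk at a site, $1-\int f_u'^2/f_u$, is continuous on $[0,1]$ because $f_u'^2/f_u\le\phi'^2/\phi+g'^2/g$. So the regret of each member of $\mathcal D$ is continuous in $w$. The bound on the Bayes regret also holds for the infimum over $\mathcal D$, since we may add to the prior an arbitrarily small atom at $w\equiv1/2$.

By the minimax theorem of Fan (1953), $\inf_y\max_xG(x,y)=\max_x\inf_yG(x,y)$ whenever $G$ is real valued, continuous and concave in $x$ on a compact convex set, and convex in $y$ on a convex set. Apply this with $x$ a prior, $y=\hat\mu\in\mathcal D$, and $G$ the prior mean of $\operatorname{Reg}(\hat\mu,w)-(1+\delta)R^*(k)$. We obtain one estimator with
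$$\sup_{w\in W_k}\operatorname{Reg}(\hat\mu,w)\le(1+\delta)R^*(k)+1\qquad\text{for all }3\le k\le n^{1-\kappa}.$$
Letting $\delta\downarrow0$ slowly completes the proof of parts i and ii. For part iii, use (13) and (19) with $k=2$ and $\varepsilon=1/2$, followed by the same minimax argument. ∎

## Appendix B. Proofs for section 5

### B.1. Proof of the proposition

For small $u$, put $t(x)=ug(x)/\phi(x)$, and let $\zeta>0$ solve $t(\zeta)=1$. This is the pseudothreshold of Johnstone and Silverman (2004), up to a negligible change of weight. We have $f_u=\{1+O(u)\}(\phi+ug)$ and $\int(2g\phi+\phi^2)/f_u\le3/c_0$. Therefore, as $u\to0$,
$$uF(u)=\{2+o(1)\}\int_0^\infty\frac{gt}{1+t}+O(u),\qquad uJ(u)\sim4\int_0^\infty\frac{m_1^2gt}{(1+t)^3}. \tag{20}$$

*Laplace and quasi-Cauchy slabs.* In the Laplace case, $|g'/g|\le\lambda$ and $g(x)\sim Ce^{-\lambda x}$. In the quasi-Cauchy case, $g(x)=(2\pi)^{-1/2}x^{-2}(1-e^{-x^2/2})$ (Johnstone and Silverman 2004). In both cases $g'/g$ is bounded. Hence $\zeta^2\sim2\log(1/u)$, $u=o\{g(\zeta)\}$ and $\int_\zeta^\infty g\ge g(\zeta)/C$.

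Substitute $x=\zeta+y/\zeta$. For fixed $y$ we have $t\to e^y$, $g(x)/g(\zeta)\to1$ and $m_1(x)/\zeta\to1$. For large $\zeta$ and all $x\ge0$,
$$|\log t|\ge|y|/3,\qquad g(x)/g(\zeta)\le e^{C|y|/\zeta},\qquad|m_1(x)|/\zeta\le C(1+|y|). \tag{21}$$
Dominated convergence gives
$$uJ(u)\sim4\zeta g(\zeta)\int\frac{e^y}{(1+e^y)^3}\,dy=2\zeta g(\zeta).$$
By (21), replacing $t/(1+t)$ by $1\{x>\zeta\}$ changes the first integral in (20) by $O\{g(\zeta)/\zeta\}$. Thus
$$uF(u)\sim2\int_\zeta^\infty g,\qquad\rho(u)\sim\frac{\zeta g(\zeta)}{\int_\zeta^\infty g}.$$
For the quasi-Cauchy slab $\rho(u)\to1$, so $\rho$ is bounded. For the Laplace slab $\rho(u)\sim\lambda\zeta$ and $\log\{uF(u)\}\sim-\lambda\zeta$, which is type $(1/2,\lambda\sqrt2)$.

*Normal slabs.* Put $\alpha=\tau^{-2}$ and $\beta=1/(1+\alpha)$. Then
$$m_1(x)=\beta x,\qquad t=e^{\beta(x^2-\zeta^2)/2},\qquad g(x)=g(\zeta)t^{-\alpha},\qquad g(\zeta)\asymp u^\alpha.$$

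If $\tau<1$, then $\int x^2g^2/\phi<\infty$. By (6), $J$ is bounded above and $F$ is bounded away from zero. So $\rho$ is bounded.

If $\tau>1$, substitute $x=\zeta+y/(\beta\zeta)$, so that $t\to e^y$ and $|\log t|\ge|y|/2$. With $\mathrm B$ the beta function, dominated convergence gives
$$uF(u)\sim\frac{2g(\zeta)}{\beta\zeta}\,\mathrm B(1-\alpha,\alpha),\qquad uJ(u)\sim4\beta\zeta g(\zeta)\,\mathrm B(1-\alpha,2+\alpha).$$
Hence $\rho(u)\sim\beta^2\alpha(1+\alpha)\zeta^2=\zeta^2/(1+\tau^2)$.

If $\tau=1$, then $gt=g(\zeta)$. Substituting $x=\zeta y$ gives $uF(u)\sim2\zeta g(\zeta)$ and $uJ(u)\sim\zeta^3g(\zeta)/3$. Hence $\rho(u)\sim\zeta^2/6$.

In the last two cases, $\log\{uF(u)\}\sim-\alpha\log(1/u)$. Also $-\log\{u^2F(u)\}\sim\zeta^2/2$, since $ug(\zeta)=\phi(\zeta)$. The stated types follow. ∎

### B.2. Proof of the corollary

The posterior median has at least the risk of the posterior mean, so the upper bound is unchanged.

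For the lower bound, let $\Delta(u)$ be the difference of their risks at one site of weight $u$. It equals the expected squared difference between the two estimates, and $\Delta(0)=0$. Put $\pi=ug/f_u$.

If $\pi<1/2$, the median is zero and the squared difference is $\pi^2m_1^2$. If $\pi\ge1/2$, we bound the squared difference by the posterior variance. This is at most $\pi+\pi(1-\pi)m_1^2$, because $g$ is log-concave and the variance given $\mu\ne0$ is $1+(\log g)''$. Combining the two cases and using (21), as $u\to0$,
$$\Delta(u)\le2u\int g\pi\{1+(1-\pi)m_1^2\}=O\{u\zeta g(\zeta)\}.$$
On the other hand,
$$Q(u,0)\ge\frac u2\int_\zeta^\infty m_1^2g\asymp u\zeta^2g(\zeta).$$
So $\Delta(u)=o\{Q(u,0)\}$.

Under the priors of section A.2, all weights tend to zero and $\sum_iK(w_i,0)=O(kL)$. By (10), $\sum_i\Delta(w_i)=o(kL^{3/2})$. The lower bound is therefore unchanged as well. ∎
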